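# Fixed-Confidence Best Arm Identification under Arbitrary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when the learner pays for both time and samples, and the noise of each arm is an arbitrary Gaussian process with known covariance. For a known sub-optimality gap, we determine the optimal cost for every covariance, number of arms, sampling cost and error probability $\delta\le 0.1$, up to universal constants in the cost and the gap. It is the value of a deterministic scheduling problem for a single arm. The characterization extends to arbitrary gap profiles at fixed confidence, up to iterated logarithms in the gaps. When delaying a schedule loses at most a constant fraction of its information, as for every stationary noise, we adapt to unknown gaps. One policy loses only a factor $\log^*K$ in cost and a logarithmic factor in variance. Finally, allowing correlation across arms as well, we give matching bounds on the expected cost as $\delta\to0$ under a polynomial growth condition.

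## I. Introduction

Suppose that a panel of reviewers tries $K$ products over many days, and that we want to find the best product soon while requesting few reports. A reviewer's opinion becomes sharper with use. It is also tied to the same reviewer's earlier opinions, so two reports need not carry twice the information of one.

Roychowdhury, Reddy, Jagannathan and Moharir [1] modeled the first effect by independent Gaussian rewards of variance $\sigma^2/t$ in round $t$. Their learner pays one unit per round and $c$ per sample. They bounded the cost of two policies and left open both a lower bound and the case of samples correlated across time. We address the two questions together, with no restriction on the form of the variances or the correlations.

### A. Analytical Challenges and Contributions

With independent rewards, information adds up sample by sample. With correlated rewards, it depends on the whole set of sampling times. Two samples can be nearly useless separately and decisive together, and a skipped sample cannot be recovered. Information needed late for two arms may therefore require an early purchase for all $K$ arms. Sampling proportions do not capture these effects. Our contributions are the following.

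(a) For a known gap and **every** temporal covariance, we characterize the optimal cost up to universal constants (Theorem 1). An optimal policy samples all surviving arms on one deterministic schedule and drops a predetermined number of them in each round. Thus adapting the sampling times to the data gains only constants.

(b) We extend the characterization to every profile of gaps (Theorem 2). At fixed confidence, the two bounds differ by a factor $O(\log\log K)$ in the gaps.

(c) We remove the knowledge of the gaps for a class of noises containing all stationary processes and the model of [1] (Theorems 3 and 4). The new ingredient is a way of making early purchases for all possible futures of an elimination policy at once.

(d) For noise correlated across both time and arms, we give matching asymptotic bounds on the expected cost at every instance (Theorem 5).

Section IV evaluates the bounds for the model of [1] with short-range, long-range and negative dependence.

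### B. Related Works

For i.i.d. rewards, the worst-case sample complexity is known from [2], [3], and the asymptotic complexity from [4], following Chernoff [5]. The instance-wise complexity at every confidence level was recently determined in [6], [7]. For the number of i.i.d. samples, those two papers are sharper than our Theorems 2 and 4. The trade-off between rounds and samples is studied in [8], [9], arm-dependent costs in [10], and heteroscedastic linear bandits in [11].

Correlation across arms within a round is treated in [12], [13]. For dependence across time, the closest results are asymptotic ones for finite-state Markov arms [14]–[16] and for stationary simulation output [17]. We know of no earlier matching non-asymptotic bounds for general temporally correlated noise. Choosing observation times for a single correlated process is a classical design problem [18], and the variance of the best linear estimate of a mean under power-law spectra was found in [19].

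Several of our tools are standard. Elimination by confidence bounds or by rank appears in [2], [20], and the Gaussian mixture martingale in [21]. Switching the law of an arm during a run is related to the simulator of [22]. Dividing a budget among hypothetical computations with summable weights is the idea of Levin's universal search [23].

## II. Problem Setup and Preliminaries

There are $K\ge2$ arms and $M<\infty$ reviewers. A *slot* is a pair consisting of a round $t\ge1$ and a reviewer. The reward of arm $k$ in slot $s$ is
$$X_{k,s}=\mu_k+\xi_{k,s}.$$
Here $\xi$ is a centered Gaussian field whose finite covariance matrices are known and nonsingular. Except in Theorem 5, the noises of the arms are independent copies of one process with covariance $\Sigma$.

In each round, a policy chooses which of that round's rewards to observe, using earlier observations and a random seed. If it stops in round $\tau$ after $\eta$ samples, its cost is
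$$\mathcal C=\tau+c\eta,\qquad c>0 .$$
The model of [1] has $M=1$ and $\Sigma=\operatorname{diag}(\sigma^2/t)$. Batched bandits correspond to large $M$ and i.i.d. noise.

The best arm is unique. Except in the constructions for Theorems 1 and 2, we index arms by decreasing mean. We take $0<\delta\le0.1$ and write $L=\ln(1/\delta)$. The class $\Pi(\delta)$ consists of the policies that return the best arm with probability at least $1-\delta$ on every instance.

A *profile* $\boldsymbol\Delta$ is a sequence $0<\Delta_2\le\dots\le\Delta_K$, with the convention $\Delta_1=\Delta_2$. An instance *obeys* it if its $k$-th largest mean is at least $\Delta_k$ below the largest, for each $k\ge2$. Let $\mathcal C^*(\boldsymbol\Delta,\delta)$ be the infimum of all $B$ for which some policy has the following property: on every instance obeying $\boldsymbol\Delta$, with probability at least $1-\delta$, it returns the best arm at cost at most $B$. This is the form of guarantee used in [1]. When all $\Delta_k=\Delta$, we write $\mathcal C^*(\Delta,\delta)$.

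A *schedule* is a finite set $S$ of slots. Its last round is $t(S)$, and its *information* is
$$I(S)=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1,\qquad I(\emptyset)=0 .$$
The best linear unbiased estimate $\hat\mu_k$ based on $S$ has variance $1/I(S)$, so $I$ is monotone under inclusion. Let $n_t$ be the number of slots of $S$ in round $t$, and let $x_t$ be the information of its slots in rounds $1,\dots,t$. For a positive nonincreasing function $m$ with $m(0)=K$, define
$$\mathsf S[m]=\min\Big\{t(S)+c\sum_t n_t\,m(x_{t-1})\ :\ m(I(S))\le1\Big\},\tag{1}$$
with $\min\emptyset=\infty$. This is the cost of the best schedule if $m(x)$ arms survive at information $x$. Our benchmarks are
$$\Psi(\Delta,\delta)=\mathsf S[m_{\Delta,\delta}],\qquad m_{\Delta,\delta}(x)=K\min\{1,e^{-\Delta^2x}/\delta\},$$
$$\Phi(\boldsymbol\Delta)=\mathsf S[m_{\boldsymbol\Delta}],\qquad m_{\boldsymbol\Delta}(x)=\sum_{k=1}^Ke^{-\Delta_k^2x}.$$

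The noise is *$\kappa$-patient* if delaying any schedule $S$ by any number of rounds leaves it with information at least $I(S)/\kappa$. Stationary noise and independent noise with nonincreasing variances are $1$-patient.

The letter $C$ denotes universal constants. We write $\log^*K$ for the number of applications of $\log_2$ needed to bring $K$ to at most $1$.

## III. Algorithms and Performance Guarantees

### A. Known Sub-optimality Gaps

The first policy uses the data only to rank the arms.

**Algorithm 1: Ranked Scheduled Elimination (RSE).** The inputs are a function $m$ as in (1) and a schedule $S$ with $m(I(S))\le1$. Initially all arms are active. In round $t$:

1. Sample every active arm in the round-$t$ slots of $S$.
2. Keep the $\lceil m(x_t)\rceil$ active arms with the largest estimates.
3. If one arm remains, return it.

Since $\lceil m\rceil\le2m$ until it stops, RSE with an optimal schedule costs at most $2\mathsf S[m]$.

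**Theorem 1.** *For every covariance $\Sigma$ and all $K,M,c,\Delta$ and $\delta\le0.1$,*
$$\frac1{801}\,\Psi(5\Delta,\delta)\ \le\ \mathcal C^*(\Delta,\delta)\ \le\ 2\,\Psi(\Delta/2,\delta).$$
*The upper bound is attained by RSE.*

The lower bound covers policies that give each arm its own data-dependent schedule. Constants appear inside $\Psi$ because, for an arbitrary covariance, $\Psi$ can jump as $\Delta$ changes. In the examples of Section IV they can be moved outside.

**Theorem 2.** *Let $J=\lceil\log_2K\rceil$. For every covariance and every profile,*
$$\frac1{665}\,\Phi\Big(6\sqrt{\ln(10J)}\,\boldsymbol\Delta\Big)\ \le\ \mathcal C^*(\boldsymbol\Delta,\delta)\ \le\ 7\,\Phi\Big(\frac{\boldsymbol\Delta}{4\sqrt{\ln(J/\delta)}}\Big).$$
*The upper bound is attained by RSE.*

This also bounds the expected cost. By Markov's inequality, a policy in $\Pi(0.05)$ has worst-case expected cost at least $\mathcal C^*(\boldsymbol\Delta,0.1)/20$ over the instances obeying $\boldsymbol\Delta$.

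### B. No Side-information about Arm Means

From here on, $\boldsymbol\Delta$ denotes the true gaps and $\Delta=\Delta_2$. Non-asymptotic adaptation calls for some assumption on the noise. For example, if only round 1 is informative, the learner must fix its sample size before seeing any data. We assume patience.

**Algorithm 2: Doubling RSE.** Epoch $j=1,2,\dots$ lasts $2^j$ rounds. Put $\alpha_j=\delta/(4j^2)$.

1. Find the least $d$ for which some schedule $S$ inside the epoch satisfies $m_{d,\alpha_j}(I(S))\le1$ and $c\sum_tn_tm_{d,\alpha_j}(x_{t-1})\le2^j$. If there is none, wait for the next epoch.
2. Run RSE afresh on all arms with $m_{d,\alpha_j}$ and $S$.
3. Return the survivor if its final estimate exceeds the last estimate of every other arm by more than $2\sqrt2\,d$.

**Theorem 3.** *Let the noise be $\kappa$-patient, and let $j\ge1$ satisfy*
$$2^j\ge\Psi\Big(\frac{\Delta}{6\sqrt\kappa},\frac{\delta}{4j^2}\Big).$$
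*With probability at least $1-\delta$, Doubling RSE returns the best arm at cost at most $6\cdot2^j$.*

Up to constants depending on $\kappa$, not knowing $\Delta$ thus only adds an iterated logarithm of the cost to $L$.

Adapting to the whole profile is harder. The best schedule depends on how many arms will survive in the future, and restarting it after each elimination can repeat a long wait many times. The next policy instead makes small advance purchases for all futures. It groups these futures so that few purchases are needed.

A set of $m$ active arms has *level* $\lambda=\lfloor\log_2(K/m)\rfloor$. Sampling one slot on all of them costs between $p_\lambda/2$ and $p_\lambda=cK2^{-\lambda}$. Level $n=\lfloor\log_2K\rfloor$ means that one arm remains.

Time is divided into *phases*. A phase has the level $\lambda<n$ of the active set at its start, and a *size* $a\in\{1,2,4,\dots\}$. It ends at the first multiple of $a$ by which it has lasted at least $a$ rounds. Sizes are set as follows.

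- The first phase has size 1.
- If a phase has the same level as its predecessor, the size doubles.
- Otherwise, it has the least size that is at least $a'/(16(\lambda-\lambda')^2)$ for every earlier phase of level $\lambda'$ and size $a'$.

A *scenario* is a finite nondecreasing sequence of levels below $n$, starting at 0. It determines a sequence of phases, and hence a level for each of their rounds. Suppose its last phase has level $\lambda$, size $a$ and last round $T$. For each $i\ge0$ with $2^ia\le T$, let $\lambda_i$ be the level of round $T-2^ia+1$. The *signature* of the scenario is $(T,a,\lambda_0,\lambda_1,\dots)$. Define the windows
$$R_0=(T-a,T],\qquad R_i=(T-2^ia,\;T-2^{i-1}a]\quad(i\ge1).$$
Let $\omega(d)=\exp(-C_0\ln^2(d+2))$ for a sufficiently large universal constant $C_0$. For each signature, fix a *package*: a schedule of maximum information among those with

- at most $a/p_\lambda$ slots in $R_0$;
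- at most $a\,\omega(\lambda-\lambda_{i+1})/p_{\lambda_{i+1}}$ slots in $R_i$, for each $i\ge1$ such that $\lambda_{i+1}$ is defined;
- no other slots.

The confidence radius is
$$\operatorname{rad}(x)=\inf_{j\in\mathbb Z}\Big\{2^{j-1}+\frac{\ln\big(6K(1+|j|)^2/\delta\big)}{2^jx}\Big\}.$$

**Algorithm 3: Hedged Successive Elimination (HSE).**

1. In each round, consider all scenarios that equal or extend the sequence of levels so far, including the current phase. Sample every active arm in each slot of this round that belongs to one of their packages.
2. At the end of a phase, estimate each active arm from all its samples, and let $x$ be their common information. Eliminate the arms more than $2\operatorname{rad}(x)$ below the leader.
3. If one arm remains, return it.

**Theorem 4.** *Let the noise be $\kappa$-patient, and put $\ell=\ln(K/\delta)+\max_k\ln(2+|\ln\Delta_k|)$. Whenever the right side below is finite, HSE returns the best arm with*
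$$\mathcal C\le C\,(\log^*K)\ \Phi\Big(\frac{\boldsymbol\Delta}{C\sqrt{\kappa\ell}}\Big)$$
*with probability at least $1-\delta$.*

By Theorem 2, this is at most $C(\log^*K)\,\mathcal C^*(\boldsymbol\Delta/s,\delta)$ with $s^2=C\kappa\ell\ln(10J)$. Thus one policy competes, for every profile, with the best policy that knows that profile and faces logarithmically larger variances.

Our last result does not assume patience and allows correlation across arms. A *design* $U$ is a finite set of arm–slot pairs. Let $H_U$ be its $|U|\times K$ arm-incidence matrix, $\Sigma_U$ its noise covariance, and
$$F(U)=H_U^\top\Sigma_U^{-1}H_U .$$
This matrix increases with $U$, and its inverse is the covariance of the best linear unbiased estimate of $\mu$. If $\mu$ has best arm $k^*$, put $u_k=e_{k^*}-e_k$ and
$$\Gamma(\mu,U)=\min_{k\ne k^*}\frac{(u_k^\top\mu)^2}{2\,u_k^\top F(U)^{-1}u_k},\qquad V_\mu(x)=\min\{t(U)+c|U|:\Gamma(\mu,U)\ge x\}.$$
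We set $\Gamma=0$ if $F(U)$ is singular or the best arm is not unique. We use one growth condition.

**(G)** There is $p\ge1$ such that, for all large $T$, the full design on rounds $T+1,\dots,2T$ has $F\succeq T^{1/p}\mathrm{Id}$, and the full design on rounds $1,\dots,T$ has $F\preceq T^p\,\mathrm{Id}$.

Let $U_t$ be the design observed by round $t$, $\hat\mu(t)$ the resulting estimate, $F_t=F(U_t)$ and $G_t=\mathrm{Id}+F_t$.

**Algorithm 4: Estimate, Design, Certify (EDC).** Put $z=\ln(e+L)$ and $T_1=\lceil\exp(z^{3/2})\rceil$.

1. Observe all rewards until the first round $T_0$ with $F_{T_0}\succeq z^4\mathrm{Id}$.
2. If some design $U$ ending by $T_1$ has $\Gamma(\hat\mu(T_0),U)\ge(1+z^{-1/2})L$, observe the remainder of a cheapest one. Afterwards, observe all rewards.
3. Stop and return the leader in the first round $t\ge T_0$ with $\Gamma(\hat\mu(t),U_t)>(1+z^{-4})(L+\frac12\ln\det G_t)$.

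**Theorem 5.** *Let $\xi$ be any Gaussian field satisfying (G). Then EDC belongs to $\Pi(\delta)$. For every instance $\mu$ and every $\varepsilon\in(0,1)$, as $\delta\to0$,*
$$(1-o(1))\,V_\mu((1-\varepsilon)L)\ \le\ \inf_{\pi\in\Pi(\delta)}\mathbb E_\mu\mathcal C_\pi\ \le\ \mathbb E_\mu\mathcal C_{\rm EDC}\ \le\ (1+o(1))\,V_\mu((1+\varepsilon)L).$$

In particular, the optimal expected cost is asymptotic to $V_\mu(L)$ whenever $V_\mu$ is regularly varying.

## IV. Explicit Results

Take $M=1$. Suppose first that a reviewer reports the average of $t$ independent experiences, so that $\Sigma_{st}=\sigma^2/\max(s,t)$. The variances are those of [1], but $I(S)=t(S)/\sigma^2$. A single look is optimal in (1), and
$$\Psi(\Delta,\delta)=\big\lceil\sigma^2\Delta^{-2}\ln(K/\delta)\big\rceil+cK .$$

Next let $\xi_{k,t}=\sigma Y_{k,t}/\sqrt t$, where the $Y_k$ are independent stationary Gaussian processes with spectral density
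$$f(\theta)\asymp|\theta|^{\gamma-1}\ \text{ on }[-\pi,\pi],\qquad0<\gamma<2 .$$
The case $\gamma=1$ includes independent noise and stationary invertible ARMA noise. Fractional Gaussian noise of Hurst index $H$ has $\gamma=2-2H$.

**Corollary 1.** *This noise satisfies (G) and is $\kappa$-patient for some $\kappa$ depending only on $f$. With $b=\max(1,\gamma)$ and constants depending only on $f$,*
$$\mathcal C^*(\Delta,\delta)\asymp1+cK+\Big(\frac{\sigma^2\ln(K/\delta)}{\Delta^2}\Big)^{\frac1{1+\gamma}}+\Big(\frac{(cK)^b\sigma^2L}{\Delta^2}\Big)^{\frac1{1+b}},$$
$$V_\mu(L)\asymp1+cK+\Big(\frac{\sigma^2L}{\Delta_2^2}\Big)^{\frac1{1+\gamma}}+(\sigma^2L)^{\frac1{1+b}}\Big(c\sum_k\Delta_k^{-2/b}\Big)^{\frac b{1+b}} .$$

Long memory ($\gamma<1$) increases the necessary waiting time but leaves the sampling term unchanged. Negative dependence ($\gamma>1$) changes both. It also replaces the familiar sum $\sum_k\Delta_k^{-2}$ by $\sum_k\Delta_k^{-2/\gamma}$.

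## V. Proofs

### A. Auxiliary Lemmas

Let $\mathcal F_t$ be generated by the seed and the observations up to round $t$. Then $U_t$ is $\mathcal F_{t-1}$-measurable. All processes are frozen after $\tau$. We repeatedly use Ville's inequality: a nonnegative martingale starting at 1 ever reaches $1/\alpha$ with probability at most $\alpha$.

**Lemma 1.** *Fix a policy, and let $W(t)=H_{U_t}^\top\Sigma_{U_t}^{-1}(X_{U_t}-H_{U_t}\mu)$. The likelihood ratio of $\mu+h$ to $\mu$ on $\mathcal F_t$ is*
$$\exp\big(h^\top W(t)-\tfrac12h^\top F_th\big).$$
*In particular, it is a martingale under $\mu$.*

*Proof.* Given the seed, induction over rounds shows that the event $\{U_t=U\}$ is determined by $X_U$. The density of the history is therefore the Gaussian density of $X_U$ times an indicator that does not involve the means. Take the ratio of the two densities. ∎

For independent arms, $F_t$ is diagonal. Its entry $x_k(t)$ is the information of arm $k$, and $W_k(t)=x_k(t)(\hat\mu_k(t)-\mu_k)$.

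Suppose $\tau$ is bounded, and let $R$ be the likelihood ratio for shifting arm $k$ by a scalar $h$. Let $\rho$ be the last round $t\le\tau$ with $x_k(t)\le y$. This is a stopping time because $x_k$ is predictable. Since $R(t)^2e^{-h^2x_k(t)}$ is a martingale, $\mathbb E R(\rho)^2\le e^{h^2y}$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb E[R(\rho)\mathbf 1_E]\le\sqrt{e^{h^2y}\,\mathbb P(E)}.\tag{2}$$
If $E\subseteq\{x_k(\tau)\le y\}$, the left side is the probability of $E$ under the shifted instance.

For the lower bounds in Theorems 1 and 2, we make the policy abort without an answer rather than exceed its budget $B$. This preserves its guarantee, and its cost is then at most $B$ on every history. The next lemma extracts one deterministic schedule from such a policy. Let $\hat k$ be the output and $n_{k,t}$ the number of samples of arm $k$ in round $t$.

**Lemma 2.** *Let $P_0$ and $Q_k$, for $k$ in a set of arms, be mutually absolutely continuous laws of the history. Let $\Lambda_k(t)=dP_0/dQ_k$ on $\mathcal F_t$. If events $E_k\subseteq\{\hat k=k\}$ satisfy $\sum_kQ_k(E_k)\ge q>0$, then for some $k$ and some history in $E_k$,*
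$$\frac cB\sum_tn_{k,t}\Lambda_k(t-1)+\Lambda_k(\tau)\le\frac2q .$$

*Proof.* Integrate the left side over $E_k$ under $Q_k$ and sum over $k$. Since $n_{k,t}$ is predictable, the result is at most $\mathbb E_{P_0}[c\eta/B]+\sum_kP_0(\hat k=k)\le2$. ∎

**Lemma 3.** *Sample all arms on a fixed schedule. Let $\mathcal G$ be a nonempty set of arms with gaps at least $d>0$. With probability at least $1-\alpha$, in every round with $x_t>0$, fewer than $|\mathcal G|e^{-d^2x_t/4}/\alpha$ arms of $\mathcal G$ have $\hat\mu_k\ge\hat\mu_1$.*

*Proof.* By Lemma 1, $Z_k=\exp\big(\frac d2(W_k-W_1)-\frac{d^2}4x_t\big)$ is a martingale. If $\hat\mu_k\ge\hat\mu_1$, then $Z_k\ge e^{d^2x_t/4}$. Apply Ville's inequality to the average of the $Z_k$ over $\mathcal G$. ∎

The estimates used by RSE are among those in Lemma 3. So RSE never drops arm 1 if, whenever $m(x_t)<K$, fewer than $m(x_t)$ other arms have $\hat\mu_k\ge\hat\mu_1$.

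### B. Proof of Theorem 1

For the upper bound, run RSE with $m_{\Delta/2,\delta}$ and apply Lemma 3 to all sub-optimal arms.

For the lower bound, take a valid policy with budget $B$. Under $P_0$, all means equal $-\Delta$. Under $P_k$, arm $k$ is raised to 0. Define $W_k$ relative to $P_k$, so that
$$R_k(t)=\frac{dP_0}{dP_k}\Big|_{\mathcal F_t}=\exp\big(-\Delta W_k(t)-\tfrac12\Delta^2x_k(t)\big).$$
Let $y=L/(5\Delta^2)$, let $\rho$ be as in (2), and set $dQ_k=R_k(\rho)\,dP_k$. Under $Q_k$, the history evolves as under $P_0$ through round $\rho$, and with the conditional laws of $P_k$ afterwards. Hence
$$\Lambda_k(t)=R_k(t)/R_k(t\wedge\rho),$$
which equals 1 while $x_k(t)\le y$. We exclude three events.

- By (2), $Q_k(\hat k\ne k)\le\sqrt{e^{L/5}\delta}=\delta^{2/5}<0.4$.
- The laws $Q_k$ and $P_0$ agree on $\{x_k(\tau)\le y\}$. Therefore $\sum_kQ_k(\hat k=k,\ x_k(\tau)\le y)\le1$.
- The process $e^{-\Delta^2(x_k(t)-x_k(t\wedge\rho))}/\Lambda_k(t)$ is the martingale of Lemma 1 with $h=\Delta e_k$, started at $\rho$. So, with $Q_k$-probability at least $0.95$, we have $\Lambda_k(t)\ge e^{-\Delta^2x_k(t)}/20$ for all $t$.

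Let $E_k$ be the event that $\hat k=k$, that $x_k(\tau)>y$, and that the last bound holds. Then
$$\sum_kQ_k(E_k)\ge0.55K-1\ge K/20 .$$
Take the arm and history given by Lemma 2, and let $S$ be that arm's schedule.

Write $m=m_{5\Delta,\delta}$. For $x>y$ we have $L<5\Delta^2x$, so $m(x)\le Ke^{-\Delta^2x}$. For $x\le y$ we use $m(x)\le K$. In both cases $m(x_t)\le20K\Lambda_k(t)$. Lemma 2 now gives
$$c\sum_tn_tm(x_{t-1})\le800B,\qquad Ke^{-\Delta^2I(S)}\le800 .$$
Since $I(S)>y$,
$$m(I(S))\le800\,e^{L-24\Delta^2y}=800\,\delta^{3.8}<1 .$$
Thus $S$ is feasible in (1). As $t(S)\le B$, we obtain $\Psi(5\Delta,\delta)\le801B$. ∎

### C. Proof of Theorem 2

Write $m=m_{\boldsymbol\Delta}$. Divide the ranks into groups $\mathcal G_j=\{i:2^{j-1}<i\le\min(2^j,K)\}$ for $1\le j\le J$. Then $|\mathcal G_j|\le2|\mathcal G_{j-1}|$.

*Upper bound.* Let $\ell=\ln(J/\delta)$, and let $g_j$ be the smallest $\Delta_i$ in group $j$. Apply Lemma 3 to each group with $\alpha=\delta/J$, and use $\min\{1,e^{\ell-u}\}\le e^{1-u/\ell}$. With probability at least $1-\delta$, the number of other arms with $\hat\mu_k\ge\hat\mu_1$ is always at most
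$$e\sum_j|\mathcal G_j|e^{-g_j^2x_t/(4\ell)}\le2e\,m\Big(\frac{x_t}{4\ell}\Big).$$
Here we compared group 1 with the term $k=1$ of $m$, and each later group with its predecessor. So RSE is correct with the function $m'(x)=\min\{K,6m(x/(4\ell))\}$.

Use a schedule that is optimal for $x\mapsto m(x/(16\ell))$. If $m(u)\le1$, then every term of $m(u)$ is at most $1/2$, so $m(4u)\le1/8$. Therefore $m'(x)\le1$ as soon as $m(x/(16\ell))\le1$. Before that, $\lceil m'(x)\rceil\le7m(x/(16\ell))$. This proves the upper bound.

*Lower bound.* It suffices to take $\delta=0.1$. Let $\ell=\ln(10J)$, and let $d_j$ be the largest $\Delta_i$ in group $j$.

Arm $K$ always has mean $-\Delta_2$. Under $P_0$, every other arm independently draws an index $j$ and has mean $-2d_j$. An index $2\le j<J$ has probability $\nu_j=|\mathcal G_j|/(10K)$, and index $J$ has the remaining probability $\nu_J$. For $k<K$, the law $Q_k$ is the same except that arm $k$ has mean 0.

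Under $Q_k$, call the $K-2$ draws *good* if, for each $2\le j<J$, at most $2^j-2$ of them have index at most $j$. A binomial variable $N$ satisfies $\mathbb P(N\ge r)\le(e\,\mathbb EN/r)^r$. Hence the draws fail to be good with probability at most
$$\sum_{j\ge2}(e/10)^{2^j-1}<0.03 .$$

For good draws, the instance obeys $\boldsymbol\Delta$. It still does so if arm $k$ is lowered to $-2\Delta_2$, since arm $K$ is then best and $2d_j-\Delta_2\ge d_j$. Put $y=1/(10\Delta_2^2)$. Given good draws, (2) shows that $\{\hat k=k,\ x_k(\tau)\le y\}$ has probability at most $\sqrt{0.1\,e^{0.4}}<0.39$.

The likelihood factorizes over the arms, so
$$\Lambda_k(t)=\sum_j\nu_j\exp\big(-2d_jW_k(t)-2d_j^2x_k(t)\big).$$
Apply Ville's inequality with $h=2\ell d_je_k$ for each $j$. With probability at least $1-Je^{-\ell}=0.9$, we have $2d_jW_k\le1+2\ell d_j^2x_k$ for all $j$ and $t$. Then
$$K\Lambda_k(t)\ge\frac{q(4\ell x_k(t))}{10e},\qquad q(u)=\sum_{j\ge2}|\mathcal G_j|e^{-d_j^2u}.\tag{3}$$

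Let $E_k$ be the event that $\hat k=k$, that $x_k(\tau)>y$, and that (3) holds for all $t$. Then
$$Q_k(E_k)\ge0.97(0.9-0.39)-0.1>1/3,$$
so $\sum_{k<K}Q_k(E_k)\ge K/6$. Lemma 2 gives a schedule $S$ with $t(S)\le B$, $c|S|\le B$, $I(S)>y$ and
$$\frac cB\sum_tn_t\,q(4\ell x_{t-1})+q(4\ell I(S))\le120e<330 .$$

Comparing each group $j\ge3$ with its predecessor gives $m\le4+2q$. Consequently,
$$c\sum_tn_t\,m(36\ell x_{t-1})\le664B,\qquad m(36\ell I(S))\le664\,e^{-32\ell\Delta_2^2y}<1 .$$
Hence $\Phi(6\sqrt\ell\,\boldsymbol\Delta)\le665B$. ∎

### D. Proof of Theorem 3

Fix an epoch, and write $\alpha=\alpha_j$, $m=m_{d,\alpha}$ and $r=\sqrt2\,d$. The schedule is deterministic, so we may consider the estimates that all arms would have on it. Apply Ville's inequality to
$$\frac1K\sum_ke^{rW_k-d^2x_t}\qquad\text{and}\qquad e^{-rW_1-d^2x_t}.$$
With probability at least $1-2\alpha$, the following hold whenever $m(x_t)<K$: fewer than $m(x_t)$ arms have $\hat\mu_k\ge\mu_k+r$, and $\hat\mu_1>\mu_1-r$. Since $\sum_j2\alpha_j<\delta$, assume this in every epoch.

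When RSE ends, $m\le1$, so the survivor's estimate is below $\mu_1+r$. If arm 1 was dropped, its last estimate exceeded $\mu_1-r$. A wrong arm is therefore never returned.

In the epoch $j$ of the theorem, delay an optimal schedule for $\Psi(\Delta/(6\sqrt\kappa),\alpha_j)$ to the start of the epoch. By patience it is feasible in step 1 with $d=\Delta/6$. The chosen $d$ is no larger, so $4r\le\Delta$. Whenever arms are dropped, at most $\lceil m(x_t)\rceil$ arms, including arm 1, then have estimates at least $\mu_1-3r$. Every dropped arm thus has an estimate below $\mu_1-3r$. So arm 1 survives and passes the test in step 3.

Epoch $i$ costs at most $3\cdot2^i$, and summing over $i\le j$ completes the proof. ∎

### E. Proof of Theorem 4

*Step 1: a deterministic benchmark.* Apply Ville's inequality with $h=\pm2^je_k$ for all $j\in\mathbb Z$ and all $k$. With probability at least $1-\delta$, we always have $|\hat\mu_k-\mu_k|\le\operatorname{rad}(x_k)$. We work on this event, on which arm 1 is never eliminated.

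Choosing $2^j\in(\Delta_k/8,\Delta_k/4]$ shows that $4\operatorname{rad}(x)<\Delta_k$ once $x\ge C\ell/\Delta_k^2$. Put $s=C\sqrt{\kappa\ell}$ with $C$ large. A phase that ends with information at least $x/\kappa$ then leaves at most
$$\bar m(x)=1+\#\{k\ge2:\Delta_k^2x<s^2\ln2\}$$
arms active.

While $\bar m\ge2$, we have $\bar m\le2m_{\boldsymbol\Delta/s}$. Also, $m_{\boldsymbol\Delta/s}\le1$ implies $\bar m=1$. Let $S^*$ be an optimal schedule for $\Phi(\boldsymbol\Delta/s)$, cut at the first round where $\bar m=1$. Assign to its round $t$ the level of $\bar m(x_{t-1})$ arms. Define
$$w_j=\#\{\text{rounds of level }j\}+p_j\cdot\#\{\text{slots of }S^*\text{ in those rounds}\},$$
and $w[j,\lambda]=w_j+\dots+w_\lambda$. Then $\sum_jw_j\le4\Phi(\boldsymbol\Delta/s)$. It remains to show that $\mathcal C\le C(\log^*K)\sum_jw_j$.

*Step 2: phase lengths.* Consider a scenario whose last phase has level $\lambda$, size $a$ and last round $T$. Let $T(v)$ be the number of its rounds with level below $v$. Each phase with level in $[v,\lambda]$ has size at most $16(\lambda-v+1)^2a$. A phase lasts less than twice its size, and sizes double within a level. Therefore
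$$T-T(v)\le64(\lambda-v+1)^3a\qquad(0\le v\le\lambda).\tag{4}$$

*Step 3: the sampling cost is at most $2\tau$.* The window $R_0$ lies in the last phase of its scenario. So during a phase of size $a$, only the current scenario causes purchases in its window $R_0$, and these cost at most $a$.

Now consider a signature and an index $i\ge1$ that cause a purchase in $R_i$. Put $d=\lambda-\lambda_{i+1}$. All purchases for this pair cost at most $a\,\omega(d)$. Charge them to the actual phase $P$ containing the first round of $R_i$, and let $a'$ be its size.

Some scenario with this signature agrees with the actual run through $P$. Apply Step 2 with $v=\lambda_{i+1}$, both to that scenario and to its prefix ending with $P$. This gives
$$a'\le16(d+1)^2a,\qquad2^{i+1}\le64(d+1)^3,\qquad2^ia\le64(d+1)^3a' .$$

Fix $P$ and $d$, and count the pairs that can be charged.

- There are $O(\ln(d+2))$ choices each for $i$ and $a$.
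- There are $O((d+1)^2)$ choices for $T$, since $T$ is a multiple of $a$ and $T-2^ia+1$ lies in $P$.
- The levels $\lambda_i,\lambda_{i+1},\dots$ are then determined by the actual run.
- Each of $\lambda_0,\dots,\lambda_{i-1}$ has at most $d+1$ possible values.

There are thus at most $\exp(C\ln^2(d+2))$ pairs, each costing at most $64(d+1)^3a'\omega(d)$. For $C_0$ large, the sum over $d$ is at most $a'$. The phase sizes sum to at most $\tau$, so $c\eta\le2\tau$.

*Step 4: ripe phases make progress.* Choose $D(d)=\lceil C_1\ln^2(d+2)\rceil$ such that $2^{-D(d)}\le\omega(d)/(d+2)^5$. For $j\le\lambda$, put
$$\varphi(j,\lambda)=\min\{\lambda,\ j+D(\lambda-j)\}.$$
Call an actual phase with parameters $\lambda,a,T$ *ripe* if
$$T-T(\varphi(j,\lambda))\ge4096\,w[j,\lambda]\qquad\text{for all }j\le\lambda .$$
Take the part of $S^*$ of levels at most $\lambda$, and delay it to end in round $T$. We claim that for a ripe phase this schedule obeys the quotas of the current signature.

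The delay is nonnegative, because $T\ge w[0,\lambda]$. Write $d=\lambda-j$ and $\varphi=\varphi(j,\lambda)$. By (4),
$$w[j,\lambda]\le(\lambda-\varphi+1)^3a/64\le(d+1)^3a/64.\tag{5}$$
The total number of slots is at most
$$\sum_{j\le\lambda}\frac{w_j}{p_j}\le\frac a{64p_\lambda}\sum_{d\ge0}(d+1)^32^{-d}=\frac{52a}{64p_\lambda},$$
which verifies the quota for $R_0$.

Suppose a slot of level $j$ falls in $R_i$ with $i\ge1$. Then $w[j,\lambda]>2^{i-1}a\ge a$. By (5), $\varphi<\lambda$, so $\varphi=j+D(d)$. Ripeness gives $T-2^{i+1}a\ge T(\varphi)$. Hence $\lambda_{i+1}$ is defined and is at least $j+D(d)$. In particular, $d\ge\lambda-\lambda_{i+1}$. Summing over such $j$, the number of slots in $R_i$ is at most
$$\frac a{p_{\lambda_{i+1}}}\sum_j(d+1)^32^{-D(d)}\le\frac a{p_{\lambda_{i+1}}}\sum_j\frac{\omega(d)}{(d+2)^2}\le\frac{a\,\omega(\lambda-\lambda_{i+1})}{p_{\lambda_{i+1}}}.$$
This proves the claim.

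The current scenario extends all its prefixes, so its package has been sampled in full by round $T$. By maximality and patience, the package has at least $1/\kappa$ times the information of that part of $S^*$. By Step 1, a ripe phase therefore raises the level at least to the next $j>\lambda$ with $w_j>0$, or to $n$ if there is none.

It follows that there are at most $\sum_jw_j$ ripe phases. Moreover, the policy stops, since repeated doubling at one level eventually gives a ripe phase.

*Step 5: the stopping time.* In the actual run, $T(n)=\tau$ and $T(0)=0$. For $v\ge1$, consider the phase ending in round $T(v)$. Let $\lambda<v$ be its level and $a$ its size. There are two cases.

(i) The phase is unripe, or it has a predecessor at the same level. Such a predecessor is unripe by Step 4, and the phase lasts at most four times as long as it. Either way, for some $j\le\lambda$,
$$T(v)\le T(\varphi(j,\lambda))+5\cdot4096\,w[j,\lambda].$$

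(ii) The phase is ripe and is the only one at its level. Then $T(v)\le T(\lambda)+2a$.

Starting from $v=n$, replace $v$ by $\varphi(j,\lambda)$ in case (i) and by $\lambda$ in case (ii), until $v=0$. The levels $\lambda$ in this chain strictly decrease.

In case (ii), the size rule gives $a\le1+\frac18\sum a'/(\lambda-\lambda')^2$, where the sum is over earlier phases. These steps therefore contribute at most
$$2\sum_jw_j+\frac14\cdot\frac{\pi^2}6\,\tau\le2\sum_jw_j+\frac\tau2 .$$

For case (i), fix a level $r$ and count the steps with $j\le r\le\lambda$. Put $y=\lambda-r$ and $u=r-j$. The next level $\lambda'$ in the chain satisfies
$$\lambda'-r<D(y+u)-u\le\max\{D(2y),C\},$$
as one sees by treating $u\le y$ and $u>y$ separately. The map $y\mapsto\max\{D(2y),C\}$ brings $y\le n$ below a constant in $O(\log^*K)$ iterations. After that only a bounded number of such steps remain, since levels strictly decrease.

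Each $w_r$ is thus counted $O(\log^*K)$ times. Hence $\tau\le C(\log^*K)\sum_jw_j$, and Step 3 completes the proof. ∎

### F. Proof of Theorem 5

Constants in this proof may depend on $\mu$, $K$, $M$, $c$ and the noise. Write $\|v\|_A^2=v^\top Av$. Condition (G) gives $T_0=O(z^{4p})$. It also shows that $V_\mu(x)$ lies between two positive powers of $x$ for large $x$.

Integrating Lemma 1 over $h\sim\mathcal N(0,\mathrm{Id})$ gives the martingale
$$(\det G_t)^{-1/2}\exp\big(\tfrac12\|W(t)\|^2_{G_t^{-1}}\big).$$
So with probability at least $1-\beta$, for all $t$,
$$\|W(t)\|^2_{G_t^{-1}}\le\ln\det G_t+2\ln(1/\beta).\tag{6}$$

*Lower bound.* Let $Z$ be the same integral at time $\tau$, restricted to those $h$ for which arm 1 is not best in $\mu+h$. Correctness gives $\mathbb E_\mu[Z\mathbf 1\{\hat k=1\}]\le\delta$. With probability at least $1-\delta-2/L$, therefore, $\hat k=1$, $Z\le L\delta$, and (6) holds with $\beta=1/L$.

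Suppose also that $\mathcal C\le V_\mu(L)$, since otherwise the cost is already large enough. Then $\ln\det G_\tau$ and $\|W(\tau)\|^2_{G_\tau^{-1}}$ are $O(\ln L)$. For $k\ge2$, put $g_k=\Delta_k/\|u_k\|_{G_\tau^{-1}}$. Restrict the integral to $u_k^\top h<-\Delta_k$ and complete the square. This gives
$$L\delta\ge Z\ge(\det G_\tau)^{-1/2}\ \mathbb P\big(N>g_k+\|W(\tau)\|_{G_\tau^{-1}}\big),$$
where $N$ is standard normal and the history is held fixed. Hence $g_k\ge\sqrt{2L}-O(\sqrt{\ln L})$ for every $k\ge2$.

Add to $U_\tau$ all rewards of rounds up to $T_0$, and call the result $U'$. Then $G_\tau\preceq(1+z^{-4})F(U')$, so $\Gamma(\mu,U')\ge(1-o(1))L$. Consequently,
$$\mathcal C+(1+cKM)T_0\ge V_\mu((1-\varepsilon)L).$$
The term involving $T_0$ is negligible, which proves the lower bound.

*Correctness of EDC.* For $t\ge T_0$, put $r_t=\|W(t)\|_{F_t^{-1}}$. Then
$$r_t^2\le(1+z^{-4})\|W(t)\|^2_{G_t^{-1}},\qquad|u^\top(\hat\mu(t)-\mu)|\le r_t\|u\|_{F_t^{-1}}\ \text{ for all }u.$$
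If the leader is wrong, it follows that $\Gamma(\hat\mu(t),U_t)\le r_t^2/2$. By (6) with $\beta=\delta$, a wrong arm is returned with probability at most $\delta$. The same inequality gives
$$\sqrt{2\Gamma(\hat\mu(t),U_t)}\ge\sqrt{2\Gamma(\mu,U_t)}-r_t.\tag{7}$$

If EDC is still running in a round $t\ge2T_1+2$, it has observed all rewards in $(\lf t/2\rfloor,t]$. Thus $\Gamma(\mu,U_t)=\Omega(t^{1/p})$. Using (6) and (7) with $\beta=\exp(-t^{1/(2p)})$, we obtain
$$\mathbb P(\tau>t)\le\exp(-t^{1/(2p)}).\tag{8}$$
For each $\delta$ this holds for all large $t$, so EDC stops almost surely. For small $\delta$, it holds for every $t\ge2T_1+2$.

*Cost of EDC.* Assume (6) with $\beta=e^{-z^2}$. Then $r_t=O(z)$ for $T_0\le t\le T_1$, and $\|\hat\mu(T_0)-\mu\|=O(1/z)$. Uniformly over designs $U$, it follows that
$$\Gamma(\hat\mu(T_0),U)=(1+O(1/z))\,\Gamma(\mu,U).$$
For small $\delta$, the chosen design therefore costs at most $V_\mu((1+2z^{-1/2})L)\le T_1$ and has $\Gamma(\mu,U)\ge(1+z^{-1/2}/2)L$. By (7), EDC stops by the end of this design. Its cost is then at most $V_\mu((1+\varepsilon)L)+O(z^{4p})$.

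By (8), the complementary event contributes $O(T_1e^{-z^2})+o(1)=o(1)$ to the expected cost. ∎

### G. Proof of Corollary 1

Rescale so that $\sigma=1$. Implied constants depend only on $f$, and $\widehat h$ denotes the Fourier series with coefficients $h_t$.

*An upper bound on information.* Let $S\subseteq[1,T]$ have $n$ slots. Let $h$ be any finitely supported sequence with $h_t=\sqrt t$ on $S$. For weights $w$ on $S$ summing to 1, put $v_t=w_t/\sqrt t$. The corresponding estimate has variance $\int|\widehat v|^2f$, and $\sum_tv_th_t=1$. Parseval's identity and Cauchy–Schwarz give
$$I(S)\lesssim\int|\widehat h(\theta)|^2|\theta|^{1-\gamma}\,d\theta .$$

For $h_t=\sqrt t\,\mathbf 1_S(t)$, we have $|\widehat h|\le n\sqrt T$ and $\int|\widehat h|^2\lesssim nT$. Splitting the integral at $|\theta|=1/n$ gives $I(S)\lesssim Tn^b$. For $h_t=\sqrt t\,\mathbf 1_{[1,T]}(t)$, summation by parts gives $|\widehat h|\lesssim\sqrt T\min(T,1/|\theta|)$. Together these yield
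$$I(S)\lesssim T\min(n^b,T^\gamma).\tag{9}$$

*A matching construction.* Take $n$ slots after round $T$, spaced $r$ rounds apart, with weights proportional to $\sqrt t$. The variance is at most $1/T$ times the variance of the plain average of $Y$ over these slots.

The squared Fourier transform of this average has period $2\pi/r$ and integral $O(1/(nr))$ on each period. On the central period it is $O(\min\{1,(nr\theta)^{-2}\})$. Integrated against $f$, the central period contributes $O((nr)^{-\gamma})$. The other periods contribute $O(1/n)$, and they are absent when $r=1$.

Given $u\ge1$, take $r=1$ and $n=\lceil u^{1/\gamma}\rceil$ if $\gamma\ge1$. Take $n=\lceil u\rceil$ and $r=\lceil u^{1/\gamma-1}\rceil$ if $\gamma<1$. In both cases,
$$\text{a block of }O(u^{1/b})\text{ slots and length }O(u^{1/\gamma})\text{ after round }T\text{ has }I\gtrsim Tu.\tag{10}$$
Condition (G) follows from (9) and (10).

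*The formula for $V_\mu$.* The inequality $\Gamma\ge L$ requires information $2L/\Delta_k^2$ for each arm $k$, and information $4L/\Delta_k^2$ suffices. By (9) and (10), $V_\mu(L)$ is comparable to the minimum of
$$T+cK+c\sum_k\Big(\frac L{T\Delta_k^2}\Big)^{1/b}\qquad\text{over }T\ge\max\Big\{1,(L/\Delta_2^2)^{\frac1{1+\gamma}}\Big\}.$$
This gives the stated expression.

*The formula for $\mathcal C^*$.* A schedule feasible for $\Psi(\Delta,\delta)$ reaches information $\ln(K/\delta)/\Delta^2$. Each of its slots costs $cK$ until the information reaches $L/\Delta^2$. Applying (9) to both facts and minimizing over $T$ gives the lower bound on $\Psi$.

For the upper bound, let $T$ be the ceiling of the claimed expression. Wait $T$ rounds. Then concatenate blocks (10) with
$$u_j=2^jC'\max\{1,L/(T\Delta^2)\},\qquad j\ge0,$$
until the schedule is feasible. The last $u_j$ is $O(T^\gamma)$, so the total length is $O(T)$. For $C'$ large, $m_{\Delta,\delta}\le Ke^{-2^j}$ after block $j$. The sampling term is therefore $O(cKu_0^{1/b})=O(T)$. The resulting expression changes by only a constant factor when $\Delta$ does, so Theorem 1 gives the formula.

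*Patience.* After a delay of $r$ rounds, reuse the same weights $w$. This multiplies $v_t$ by $\sqrt{t/(t+r)}$, which increases in $t$ and lies in $[0,1]$. The multiplier is thus a nonnegative combination, of total weight at most 1, of indicators $\mathbf 1\{t\ge s\}$.

For $|\alpha|<1$, the maps deleting all Fourier coefficients of index below $s$ are bounded on $L^2(|\theta|^\alpha d\theta)$, uniformly in $s$. This is the power-weight case of [24]. Taking $\alpha=\gamma-1$ shows that the delay increases the variance by a bounded factor. ∎

## VI. Conclusions and Future Work

For every Gaussian noise process, best arm identification with a known gap is equivalent, up to universal constants, to scheduling the observations of one arm. When delay does not destroy information, unknown gaps can be learned at a small additional cost. For general Gaussian fields of polynomial growth, a static design problem determines the expected cost as $\delta\to0$. These results supply the lower bound sought in [1] and treat its correlated variant.

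Theorems 2 and 4 are not tight up to constants, and we do not know whether the factor $\log^*K$ is necessary. Our policies optimize over schedules, and we make no claim of computational efficiency. The case of an unknown covariance also remains open.
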